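# Joint Pattern Pruning: A Sharp Safe Rule for Predictive Pattern Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns safe pruning for predictive pattern mining, in which whole subtrees of patterns are discarded before an $L_1$-penalized model is fitted. We propose *joint pattern pruning (JPP)*, which combines any number $k$ of safe balls and half-spaces through a convex minimization in $k+1$ variables. The JPP rule prunes every node that the safe pattern pruning (SPP) rule prunes with any one of these balls, and it can visit exponentially fewer nodes.

For classification, the JPP criterion equals the tightest bound obtainable from the safe region and the support of the node. For regression, at a node occurring in $v>k+1$ records, it is within a factor $(1-(k+1)/v)^{-1/2}$ of that bound. This factor is sharp: unless P = NP, no polynomial-time rule with the same information improves on $(1-\delta)^{-1/2}$ for nodes with $k+1\le\delta v$. We also show that the exact bound is NP-hard for two reference solutions, which confirms a conjecture of Yoshida et al. in a complexity-theoretic form.

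**Keywords:** Predictive pattern mining, Safe screening, Sparse learning, Lagrangian relaxation, Hardness of approximation

## 1 Introduction

This paper is about pruning rules for predictive pattern mining. The task is to fit a sparse linear model whose features record the occurrence of patterns, such as item-sets or subgraphs. There are far too many patterns to list, so the cost of learning depends on how much of the pattern tree can be skipped.

Two approaches reach the optimal model. Boosting and working-set methods [5, 7] search the tree repeatedly for violated optimality conditions. Safe methods, which build on safe feature screening [8], first confine the dual optimum to a *safe region*. They then search the tree once and discard subtrees that provably contain no active pattern.

The SPP rule of Nakagawa et al. [1] is of the second kind. Given a safe ball of radius $r$, it prunes a node $t$ when
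$$u_t+r\sqrt{v_t}<1,$$
where $v_t$ counts the records containing $t$, and $u_t$ bounds the correlation between the center of the ball and any descendant of $t$. Later work covers other losses, penalties and pattern classes [3, 4] with the same criterion. Safe regions have also become smaller [11, 12], and the smallest ones are intersections of several constraints. It has remained unclear how to use such an intersection fully for pruning. With two balls, Yoshida et al. [3] take the smaller of the two SPP criteria and conjecture that the joint condition has no closed form.

Our contribution is a rule for arbitrary intersections of balls and half-spaces, with a sharp analysis. We measure it against the *ideal bound*, the largest screening score of any column that could occur below the node.

- The rule attains the ideal bound for classification. For regression it loses at most a factor $(1-(k+1)/v_t)^{-1/2}$, whatever the position and shape of the region (Theorem 2).
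- For each fixed limit on $(k+1)/v_t$, this factor is the best possible in polynomial time unless P = NP. The ideal bound itself is NP-hard for two balls (Theorem 4).
- For fixed $k$, the rule takes near-linear time per node, and the ideal bound can be approximated to any relative accuracy (Propositions 8 and 9).
- The rule is never weaker than SPP (Corollary 3). With the very ball used in [1], it can reduce an exponential search to a linear one (Proposition 10).

Several ideas come from elsewhere. The ideal bound is a tight optimistic estimate in the sense of subgroup discovery [13]. Separable problems with few constraints are known to have small additive duality gaps [15]. Our multiplicative bound rests on Lemma 7, which extends to affine subspaces the vertex argument behind the Pietsch–Stesin theorem on widths (see [16]). The reductions follow earlier uses of Partition [17] and two-prover games [18] for maximization over polytopes; see also [19].

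### 1.1 Notation and outline

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The norm $\|\cdot\|$ is Euclidean, $\theta_S$ is the restriction of a vector $\theta$ to $S$, and $\mathbf 1_A$ is the indicator vector of $A$. The letter $\sigma$ always denotes a sign.

The problem and the earlier rules are reviewed in §2. We develop the JPP rule in §3, compare it with earlier rules on explicit examples in §4, and conclude in §5. Deferred proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem setup

We use the setting of [1]. The data are $(G_i,y_i)$ for $i\in[n]$, and $\mathcal T$ is the set of patterns occurring in them. Let $x_{it}=1$ if $t\subseteq G_i$ and $x_{it}=0$ otherwise. The *support* of $t$ is $S_t=\{i:x_{it}=1\}$, and $v_t=|S_t|$. The patterns form a tree in which $S_{t'}\subseteq S_t$ for every $t'$ in the subtree $\mathcal T_{\rm sub}(t)$ rooted at $t$.

The primal problem is to minimize
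$$P_\lambda(w,b)=\sum_{i\in[n]}\ell(y_i,x_i^\top w+b)+\lambda\|w\|_1 .$$
We treat two cases together, with the following notation.

| | $\ell(y,z)$ | $\beta_i$ | $\mathbb I$ | $\psi(z)$ |
|---|---|---|---|---|
| Regression | $\frac12(y-z)^2$ | $1$ | $\mathbb R$ | $z^2$ |
| Classification | $\frac12(1-yz)_+^2$ | $y_i\in\{\pm1\}$ | $[0,\infty)$ | $(z_+)^2$ |

In classification we assume that both labels occur. Put $\alpha_{it}=\beta_ix_{it}$ and $\Theta=\{\theta\in\mathbb I^n:\beta^\top\theta=0\}$. The dual problem is to maximize
$$D_\lambda(\theta)=-\frac{\lambda^2}{2}\|\theta\|^2+\lambda\sum_i\beta_iy_i\theta_i$$
over $\theta\in\Theta$, subject to $|\sum_i\alpha_{it}\theta_i|\le1$ for all $t$. By the optimality conditions [1], its unique solution $\theta^*$ and every primal solution $w^*$ satisfy
$$\Big|\sum_i\alpha_{it}\theta_i^*\Big|<1\ \Longrightarrow\ w_t^*=0.\tag{1}$$

A *region* is a set
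$$R=\{\theta\in\Theta:\ g_j(\theta)\le0\ \text{ for all } j\in[k]\},\qquad g_j(\theta)=\kappa_j\|\theta\|^2-a_j^\top\theta-s_j,\tag{2}$$
where $\kappa_1=1$ and all $\kappa_j\ge0$. Thus each constraint is a ball or a half-space, and $R$ is compact and convex. The region is *safe* if $\theta^*\in R$.

### 2.2 Existing methods

A primal point $(\tilde w,\tilde b)$ and a dual feasible point $\tilde\theta$ form a *reference solution*. The *gap ball* with center $\tilde\theta$ and radius
$$r=\sqrt{2\big(P_\lambda(\tilde w,\tilde b)-D_\lambda(\tilde\theta)\big)}\big/\lambda$$
contains $\theta^*$ [9]. So do the smaller RYU ball [12] and the Sasvi domes [10, 11], each of which is a ball cut by a half-space. The form (2) covers any intersection of these sets. It also allows the dual constraints of individual patterns.

Define
$$u_t^\sigma(\theta)=\sum_i(\sigma\alpha_{it}\theta_i)_+,\qquad u_t(\theta)=\max_\sigma u_t^\sigma(\theta).$$
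This is the subtree bound used in boosting [6]. For a safe ball with center $c$ and radius $r$, the criterion of [1, 3, 4] is
$$\mathrm{SPPC}(t)=u_t(c)+r\sqrt{v_t}.$$
The rule of [2] evaluates the one-sided expressions $u_t^\sigma(c)+r\sqrt{v_t}$ on two balls formed from the constraints of a dome. The branch bound of [7] uses different information, namely maxima stored during earlier scans of the subtree.

## 3 Joint pattern pruning

### 3.1 Basic idea

If a pattern has support $A$, its screening score on a safe region $R$ is
$$\mathrm{UB}(A)=\max_{\theta\in R}\Big|\sum_{i\in A}\beta_i\theta_i\Big|.$$
Before the subtree of $t$ is explored, any subset of $S_t$ might be the support of a descendant. The smallest bound on the descendants' scores that depends only on $S_t$ and $R$ is therefore the *ideal bound*
$$\mathrm{OPT}(t)=\max_{A\subseteq S_t}\mathrm{UB}(A).$$

**Lemma 1.**

(a) *We have $\mathrm{OPT}(t)=\max_{\theta\in R}u_t(\theta)$. If $R$ is safe and $\mathrm{OPT}(t)<1$, then $w^*_{t'}=0$ for all $t'\in\mathcal T_{\rm sub}(t)$.*

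(b) *In regression, suppose that $\min_{\theta\in R}u_t(\theta)\le1\le\mathrm{OPT}(t)$. Then some item-set regression problem has its dual optimum in $R$, a node with support $S_t$, and a primal solution that is nonzero at a child of that node.*

Computing $\mathrm{OPT}(t)$ means maximizing a convex function. However, that function and all the constraints are sums over records. After the constraints are combined with multipliers, the maximization can be done one record at a time. We then choose the multipliers to suit the node.

### 3.2 Main theorem for joint pattern pruning

For $\mu\in[0,\infty)^k$ and $\eta\in\mathbb R$, put
$$\bar\kappa=\sum_j\mu_j\kappa_j,\qquad \bar a=\sum_j\mu_ja_j+\eta\beta,\qquad \bar s=\sum_j\mu_js_j .$$
We call $(\mu,\eta)$ *admissible* if $\bar\kappa>0$, and in that case define
$$F_t^\sigma(\mu,\eta)=\bar s+\frac1{4\bar\kappa}\sum_{i\in[n]}\max\big\{\psi(\bar a_i),\ \psi(\bar a_i+\sigma\alpha_{it})\big\}.\tag{3}$$
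The *joint pattern pruning criterion* is
$$\mathrm{JPPC}(t)=\max_\sigma \mathrm{JPPC}^\sigma(t),\qquad \mathrm{JPPC}^\sigma(t)=\inf_{(\mu,\eta)\text{ admissible}}F_t^\sigma(\mu,\eta).$$

Let $\rho_t$ be the dimension of the span of $\beta,a_1,\dots,a_k$ after restriction to $S_t$. Note that $1\le\rho_t\le\min\{k+1,v_t\}$.

**Theorem 2 (JPP rule).** *Let $R$ be a safe region and let $t$ be any node.*

(a) *If $\mathrm{JPPC}(t)<1$, then every primal solution has $w^*_{t'}=0$ for all $t'\in\mathcal T_{\rm sub}(t)$.*

(b) *In classification, $\mathrm{JPPC}(t)=\mathrm{OPT}(t)$.*

(c) *In regression,*
$$\sqrt{1-\rho_t/v_t}\ \ \mathrm{JPPC}(t)\ \le\ \mathrm{OPT}(t)\ \le\ \mathrm{JPPC}(t).$$

We prove the theorem in §3.3. The proof uses the learning problem only through (1) and $\theta^*\in R$, so it applies to any other loss or penalty for which these two facts hold. In regression, the dual constraints of $t$ and its ancestors can be added to $R$ without increasing $\rho_t$, because their normals are constant on $S_t$.

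The criterion decreases down the tree and is at most the earlier criteria.

**Corollary 3.** *For a fixed region, $\mathrm{JPPC}(t')\le\mathrm{JPPC}(t)$ for all $t'\in\mathcal T_{\rm sub}(t)$. If $r\ge0$ and $\|\theta-c\|^2-r^2$ is a nonnegative linear combination of $g_1,\dots,g_k$, then*
$$\mathrm{JPPC}^\sigma(t)\le u_t^\sigma(c)+r\sqrt{v_t}\qquad(\sigma=\pm1).$$
*In particular, JPP prunes every node that SPP prunes with any of the balls defining $R$.*

The factor in Theorem 2(c) can also be bounded uniformly over the surviving nodes. If $\mathrm{JPPC}(t)\ge1$, Corollary 3 gives $1\le v_t\|c\|_\infty+(1+r^2v_t)/2$, that is, $1/v_t\le2\|c\|_\infty+r^2$. Every surviving node therefore satisfies
$$\mathrm{OPT}(t)^2\ge1-(k+1)\big(2\|c\|_\infty+r^2\big).$$

We next ask whether another efficient rule could do better. A *local rule* is an algorithm that receives a support $S_t$ and the rational coefficients of a region $R$, and decides whether to prune. It is *safe* if, whenever it prunes, the conclusion of Theorem 2(a) holds in every problem that has a node with that support and its dual optimum in $R$.

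**Theorem 4 (Sharpness).** *Consider regression and assume that $\mathrm P\ne\mathrm{NP}$.*

(a) *Fix $\delta\in(0,1)$ and $c\in(\sqrt{1-\delta},1]$. No safe polynomial-time local rule prunes all inputs with $k+1\le\delta v_t$ and $\mathrm{OPT}(t)<c$.*

(b) *No safe polynomial-time local rule prunes all inputs with $k=2$ and $\mathrm{OPT}(t)<1$. Moreover, for $k=2$, $\mathrm{OPT}(t)$ cannot be computed to within $2^{-p}$ in time polynomial in $p$ and the input size.*

*Both statements hold even for regions defined by gap balls alone, with $g_j(0)\le-4/n$ for all $j$.*

By Theorem 2, JPP prunes every input with $k+1\le\delta v_t$ and $\mathrm{OPT}(t)<\sqrt{1-\delta}$. With the running time in Proposition 8, this identifies $\sqrt{1-\delta}$ as the exact threshold for polynomial-time local rules. Theorem 4 does not cover rules that use more than $(S_t,R)$, such as the responses, earlier scans, or the feasibility of a ball's center for unseen patterns.

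Part (b) confirms the conjecture of [3] if "closed form" means a formula that can be evaluated to a requested precision in polynomial time. Two is the smallest hard case. For one ball with center $c\in\Theta$, it is shown in [1] that
$$\mathrm{UB}(A)=\Big|\sum_{i\in A}c_i\Big|+r\sqrt{|A|(1-|A|/n)}.$$
The ideal bound is then found by sorting, as with the ordering-based bounds of [14].

### 3.3 Proof of Theorem 2

We need three lemmas, whose proofs are in Appendix A. The first identifies (3) as a Lagrangian bound.

**Lemma 5.** *For admissible $(\mu,\eta)$,*
$$F_t^\sigma(\mu,\eta)=\max_{\theta\in\mathbb I^n}\Big\{u_t^\sigma(\theta)-\sum_j\mu_jg_j(\theta)+\eta\beta^\top\theta\Big\}.\tag{4}$$
*Consequently $F_t^\sigma$ is convex, and $\mathrm{OPT}(t)\le\mathrm{JPPC}(t)$.*

The second expresses the best such bound as the value of a convex program.

**Lemma 6.** *In classification, $\mathrm{JPPC}^\sigma(t)=\max_{\theta\in R}u_t^\sigma(\theta)$. In regression, $\mathrm{JPPC}^\sigma(t)$ is the value of*
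$$\begin{aligned}
\max_{\theta,\tau\in\mathbb R^n}\quad&\frac12\sum_{i\in S_t}(\tau_i+\sigma\theta_i)\\
\text{s.t.}\quad&|\theta_i|\le\tau_i\quad(i\in[n]),\qquad \mathbf 1^\top\theta=0,\\
&\kappa_j\|\tau\|^2-a_j^\top\theta-s_j\le0\quad(j\in[k]).
\end{aligned}\tag{5}$$

Program (5) can overestimate because $\tau_i$ may exceed $|\theta_i|$. In that case $\|\theta\|<\|\tau\|$, so $\theta$ has room to move inside every ball. The third lemma uses this room to recover almost all of the objective while keeping prescribed linear forms fixed.

**Lemma 7.** *Let $V\subseteq\mathbb R^m$ be a subspace of codimension $\rho<m$, and let $\theta,\tau\in\mathbb R^m$ satisfy $|\theta_i|\le\tau_i$ for all $i$. Then some $z\in\theta+V$ satisfies*
$$\|z\|=\|\tau\|\qquad\text{and}\qquad\|z\|_1\ge\sqrt{1-\rho/m}\ \|\tau\|_1 .$$

**Proof of Theorem 2.** Part (a) follows from Lemmas 1 and 5, as does the right inequality in (c). Part (b) follows from Lemmas 1 and 6.

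The left inequality in (c) is trivial if $\rho_t=v_t$, so assume that $\rho_t<v_t$. Write $S=S_t$, fix $\sigma$, and let $(\theta,\tau)$ solve (5). Let $V\subseteq\mathbb R^S$ be the orthogonal complement of the restrictions of $\mathbf 1,a_1,\dots,a_k$. Apply Lemma 7 to $\theta_S$ and $\tau_S$, and let $\theta'$ equal $z$ on $S$ and $\theta$ elsewhere.

We have $\mathbf 1^\top\theta'=0$, $a_j^\top\theta'=a_j^\top\theta$ for all $j$, and $\|\theta'\|\le\|\tau\|$. Since $\kappa_j\ge0$, it follows that $\theta'\in R$. Also $\mathbf 1^\top z=\sum_{i\in S}\theta_i$. Hence
$$\begin{aligned}
\mathrm{OPT}(t)\ge u_t(\theta')&=\tfrac12\big(\|z\|_1+|\mathbf 1^\top z|\big)\\
&\ge\sqrt{1-\rho_t/v_t}\cdot\tfrac12\Big(\sum_{i\in S}\tau_i+\Big|\sum_{i\in S}\theta_i\Big|\Big)\\
&\ge\sqrt{1-\rho_t/v_t}\ \ \mathrm{JPPC}^\sigma(t).
\end{aligned}$$
Maximizing over $\sigma$ completes the proof. ∎

### 3.4 Practical considerations

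#### 3.4.1 Evaluating the criterion

Every admissible multiplier gives a valid upper bound, so stopping the minimization early preserves safety. In regression, (3) simplifies to
$$F_t^\sigma(\mu,\eta)=\bar s+\frac1{4\bar\kappa}\Big(\|\bar a\|^2+\sum_{i\in S_t}(1+2\sigma\bar a_i)_+\Big).\tag{6}$$

A region has *margin* $\zeta$ if some $\theta^0\in\Theta$ satisfies $g_j(\theta^0)\le-\zeta$ for all $j$. Any safe region acquires this margin when $\zeta$ is added to each $s_j$.

**Proposition 8.** *Let $\zeta,\epsilon\in(0,1]$. Suppose that $R$ has margin $\zeta$ and that all $\kappa_j$, $\|a_j\|$ and $|s_j|$ are at most $B$. Then a number in $[\mathrm{JPPC}(t),\mathrm{JPPC}(t)+\epsilon]$ can be found with*
$$O\big(k^2\log(2nkB/(\zeta\epsilon))\big)$$
*evaluations of (3) and a subgradient. For rational data, the time is polynomial in the input size and $\log(1/(\zeta\epsilon))$.*

*An evaluation takes $O(kn)$ arithmetic operations. In regression it takes $O(kv_t+k^2)$, once the Gram matrix of $\beta,a_1,\dots,a_k$ has been stored.*

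For fixed $k$ in regression, the cost per node is thus within a logarithmic factor of that of SPP. When $k$ is fixed, nodes with small support can also be handled to any relative accuracy, by rounded dynamic programming in the style of [25].

**Proposition 9.** *In regression, let $0<\epsilon\le1/2$. A number $C$ with*
$$\mathrm{OPT}(t)\le C\le\mathrm{OPT}(t)/(1-\epsilon)$$
*can be obtained in one of two ways. If $v_t\ge\rho_t/\epsilon$, take $C=\mathrm{JPPC}(t)$. Otherwise it suffices to compute $(\rho_t/\epsilon)^{O(\rho_t)}$ screening scores $\mathrm{UB}(A)$, for sets found by one orthogonalization and $(\rho_t/\epsilon)^{O(\rho_t)}$ further operations.*

#### 3.4.2 Computing a regularization path

The rule fits into the path algorithm of [1] and still needs only one traversal for each value of $\lambda$.

**Algorithm 1.** For each $\lambda$ in a decreasing sequence:

1. Form $R$ from the available reference solutions and any chosen pattern constraints.
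2. Traverse the tree. At a node $t$ that survives the SPP test, minimize $F_t^{+1}$ and $F_t^{-1}$, starting from the parent's multipliers. Prune as soon as both values are below 1.
3. Solve the learning problem on the surviving patterns and store the result as a reference solution.

## 4 Examples

The comparisons in this section are proved for explicit regression instances. We do not report numerical experiments.

### 4.1 One reference solution

Consider the first step of a regularization path, where the reference is the solution at $\lambda_{\max}$, the smallest penalty for which $w=0$ is optimal. For centered $y$, let $B^\circ$ be the ball whose diameter is the segment from $y/\lambda_{\max}$ to $y/\lambda$. Its radius is half that of the gap ball. At this step $B^\circ$ is the RYU ball [12], the dynamic Sasvi region [11], and the ball used in [2].

**Proposition 10.** *For every sufficiently large $d$, there are an item-set regression problem with $d+1$ items and $3d+3$ records, and a value $\lambda<\lambda_{\max}$, with the following properties. SPP keeps at least $2^d-1$ nodes with distinct supports, whether it uses the gap ball or $B^\circ$. JPP with the gap ball alone visits only the $d+1$ single-item nodes below the root.*

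### 4.2 Two reference solutions

Take two balls with centers $\pm c\in\Theta\setminus\{0\}$ and common radius $r>\|c\|$. The criterion of [3] is at least $r\sqrt{v_t}$. The average of the two constraints is $\|\theta\|^2-(r^2-\|c\|^2)$, so Corollary 3 gives
$$\mathrm{JPPC}(t)\le\sqrt{(r^2-\|c\|^2)\,v_t}.$$
The ratio between the two criteria is unbounded as $r$ decreases to $\|c\|$.

## 5 Conclusions

We have given a safe pruning rule that uses all the constraints of a safe region together. It attains the ideal bound for classification. For regression it attains the best factor possible for polynomial-time local rules at each fixed limit on the ratio of constraints to support size, unless P = NP. Two questions remain: how much running time the smaller trees save on real data, and what can be gained from information about the subtree beyond its support.

## A Proofs

### Proof of Lemma 1

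(a) For fixed $\theta$ and $\sigma$, the sum $\sigma\sum_{i\in A}\beta_i\theta_i$ is maximized over $A\subseteq S_t$ by keeping its positive terms. The maximum is $u_t^\sigma(\theta)$, which gives the formula. The implication follows from (1), since $S_{t'}\subseteq S_t$ and $\theta^*\in R$.

(b) As $R$ is convex and $u_t$ is continuous, some $\theta\in R$ has $u_t(\theta)=1$. Choose $\sigma$ and $A\subseteq S_t$ with $\sigma\sum_{i\in A}\theta_i=1$. Place item 1 in the records of $S_t$ and item 2 in those of $A$, and set $y=\lambda\theta+\sigma\mathbf 1_A$. The node $\{1\}$ has support $S_t$, and its child $\{1,2\}$ has support $A$.

The point $\theta$ is dual feasible because $u_t(\theta)=1$. Let $w_{\{1,2\}}=\sigma$, and let the other coefficients and $b$ be zero. Then
$$P_\lambda(w,b)=\tfrac12\lambda^2\|\theta\|^2+\lambda=D_\lambda(\theta),$$
so both points are optimal. ∎

### Proof of Corollary 3

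Monotonicity follows from (4), because $u_{t'}^\sigma\le u_t^\sigma$ pointwise.

Suppose that $\sum_j\nu_jg_j(\theta)=\|\theta-c\|^2-r^2$ with $\nu\ge0$. For $h>0$, take $\mu=\nu/(4h)$ and $\eta=0$. Since $u_t^\sigma(\theta)\le u_t^\sigma(c)+\sqrt{v_t}\,\|\theta-c\|$, equation (4) gives
$$F_t^\sigma(\mu,0)\le u_t^\sigma(c)+hv_t+\frac{r^2}{4h}.$$
The infimum of the right side over $h$ is $u_t^\sigma(c)+r\sqrt{v_t}$. ∎

### Proof of Theorem 4

**Common setup.** Both reductions take $S_t=[n]$ and build a region $R_0$ from constraints of the form $\|\theta\|^2-a^\top\theta\le s$ with $s\ge n$. The input to the rule is $R=(2/n)R_0$. On $\Theta$ we have $u_t(\theta)=\|\theta\|_1/2$, so
$$\mathrm{OPT}(t)=\frac1n\max_{\theta\in R_0}\|\theta\|_1\le1.\tag{7}$$
Since $0\in R$, Lemma 1(b) shows that a safe local rule cannot prune when $\mathrm{OPT}(t)=1$.

The constraints of $R$ have $\kappa_j=1$ and $s_j\ge4/n$. On $\Theta$, the $j$-th one reads $\|\theta-c_j\|^2\le\|c_j\|^2+s_j$, where $c_j$ is the projection of $a_j/2$ onto $\Theta$. To see that these are gap balls, take a database in which every record is the same single item, with $y=0$ and $\lambda=1$. Then $c_j$ is dual feasible, and the primal point $(0,\sqrt{s_j/n})$ gives squared radius $\|c_j\|^2+s_j$.

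**Part (a).** We use the hardness of Label Cover [20, 21] in the following form. For every $\gamma>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the next problem is NP-hard. The input is a bipartite graph $(X,X',E)$ without isolated vertices and with equal degrees on $X$, together with maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. A labeling satisfies $e=(x,x')$ if $\pi_e$ sends the label of $x$ to the label of $x'$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\gamma$.

Decreasing $\delta$ slightly, we may assume that it is rational. Fix a rational $\gamma\in(0,1/2]$ with
$$3\sqrt\gamma+\sqrt{1-\delta/(1+\gamma)}<c.\tag{8}$$

*Construction.* Put $K=|X|+|E||\Sigma'|+2$. Let $L$ be the least power of two exceeding both $|\Sigma|$ and $(K+2)/\gamma$. By duplicating labels, replace $\Sigma$ with $[L]$ so that every original label has a copy in $\{2,\dots,L\}$. This does not change the value of the instance.

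Put $N=|X|L$, and let $n$ be the least even integer with $n\ge(N+K)/\delta$. Then $n\le(N+K+2)/\delta$, so
$$N/n\ge\delta/(1+\gamma).\tag{9}$$

Split $\theta\in\mathbb R^n$ into blocks $\theta_x\in\mathbb R^L$ for $x\in X$, and $n-N$ remaining coordinates. Let $H$ be the Sylvester–Hadamard matrix of order $L$. Its entries are $\pm1$, it satisfies $HH^\top=H^\top H=LI$, and every column except the first sums to zero. Define the linear functions
$$p_x=\frac1LH^\top\theta_x,\qquad p_e(l')=\sum_{l:\ \pi_e(l)=l'}p_x(l)\quad\text{for } e=(x,x').$$
For each $x'\in X'$, fix an incident edge $e(x')$. Consider the affine functions
$$-p_x(l),\qquad \sum_lp_x(l)-1,\qquad p_e(l')-p_{e(x')}(l'),$$
indexed respectively by $(x,l)\in X\times[L]$, by $x\in X$, and by $(e,l')\in E\times\Sigma'$ with $e=(x,x')$.

Put $\xi=\gamma/L$. Define $R_0\subseteq\Theta$ by the constraint $\|\theta\|^2\le n$ and, for each listed function $\Lambda$, the constraint
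$$\|\theta\|^2+\frac n\xi\,\Lambda(\theta)\le n.$$
These constraints have the required form because $\Lambda(0)\le0$. Their number is $k=N+K-1$, so $k+1\le\delta n$.

*Satisfiable instances.* Take a satisfying labeling that avoids label 1 on $X$. Let $\theta_x$ be the column of $H$ indexed by the label of $x$. Fill the remaining coordinates with equally many entries $+1$ and $-1$, which is possible because $n-N$ is even. Then $\theta\in\Theta$ and $\|\theta\|^2=n$. Each $p_x$ is the indicator vector of the label of $x$, so every $\Lambda(\theta)\le0$. Hence $\theta\in R_0$ and $\mathrm{OPT}(t)=1$.

*Instances of value at most $\gamma$.* Let $\theta\in R_0$. Then every $\Lambda(\theta)\le\xi$. Put $q_x(l)=p_x(l)+\xi$, and define $q_e$ from $q_x$ as $p_e$ was defined from $p_x$. We have $q_x\ge0$ and $\sum_lq_x(l)\le1+\xi+\gamma\le2$. For $e=(x,x')$ and $l'=\pi_e(l)$,
$$q_x(l)\le q_e(l')\le p_e(l')+\gamma\le p_{e(x')}(l')+2\gamma\le q_{e(x')}(l')+2\gamma.$$

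Label the vertices independently. Give $x$ the label $l$ with probability at least $q_x(l)/2$, and give $x'$ the label $l'$ with probability at least $q_{e(x')}(l')/2$. The edge $e$ is satisfied with probability at least
$$\frac14\sum_lq_x(l)\,q_{e(x')}(\pi_e(l))\ge\frac14\|q_x\|^2-\gamma.$$
Since the degrees on $X$ are equal, the average of $\|q_x\|^2$ over $X$ is at most $8\gamma$. Also $\|p_x\|^2\le\|q_x\|^2+L\xi^2\le\|q_x\|^2+\gamma$. Therefore
$$\sum_x\|\theta_x\|^2=L\sum_x\|p_x\|^2\le9\gamma N.$$
Applying Cauchy–Schwarz separately to the blocks and to the remaining coordinates gives
$$\|\theta\|_1\le3\sqrt\gamma\,N+\sqrt{n(n-N)}.$$
By (7), (8) and (9), $\mathrm{OPT}(t)<c$.

A rule as in (a) would thus prune in the second case and not in the first. The construction takes polynomial time, so this would imply P = NP.

**Part (b).** Equal-cardinality Partition is NP-complete [22]. It asks, for $z\in\mathbb Z^n$, whether some $\chi\in\{\pm1\}^n$ satisfies $\mathbf 1^\top\chi=z^\top\chi=0$. Define $R_0\subseteq\Theta$ by the two constraints
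$$\|\theta\|^2\pm2z^\top\theta\le n.$$
A solution $\chi$ lies in $R_0$ and gives $\mathrm{OPT}(t)=1$.

Conversely, put $\xi=1/(8(n+\|z\|^2))$, and suppose that some $\theta\in R_0$ has $\|\theta\|_1\ge n-\xi$. Choose $\chi\in\{\pm1\}^n$ with $\chi^\top\theta=\|\theta\|_1$. Then
$$\|\theta-\chi\|^2=\|\theta\|^2-2\|\theta\|_1+n\le2\xi-2|z^\top\theta|.$$
It follows that $|\mathbf 1^\top\chi|\le\sqrt{2n\xi}<1$ and $|z^\top\chi|\le\xi+\|z\|\sqrt{2\xi}<1$. Both quantities are integers, so $\chi$ is a solution.

An instance without a solution therefore has $\mathrm{OPT}(t)<1-\xi/n$. Since $\log(n/\xi)$ is polynomial in the input size, both assertions follow. ∎

### Proof of Lemma 5

The expression in braces in (4) equals
$$\bar s+\sum_i\Big(\max\{\bar a_i\theta_i,\ (\bar a_i+\sigma\alpha_{it})\theta_i\}-\bar\kappa\theta_i^2\Big).$$
Maximizing each term, using $\max_{z\in\mathbb I}(az-\bar\kappa z^2)=\psi(a)/(4\bar\kappa)$, gives (3). Thus $F_t^\sigma$ is a maximum of affine functions of $(\mu,\eta)$ and is convex. For $\theta\in R$ the expression is at least $u_t^\sigma(\theta)$, so Lemma 1(a) gives the last claim. ∎

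### Proof of Lemma 6

We write both programs as the maximization of a linear function $f$ over a closed convex set $Z$, subject to $\beta^\top\theta=0$ and convex constraints $\hat g_j\le0$.

In classification, take $Z=[0,\infty)^n$ and $\hat g_j=g_j$. On $Z$, the function $f(\theta)=u_t^\sigma(\theta)=\sum_{i\in S_t:\beta_i=\sigma}\theta_i$ is linear. In regression, take $Z=\{(\theta,\tau):|\theta_i|\le\tau_i\text{ for all }i\}$, with $f$ and $\hat g_j$ as in (5). In both cases the program is feasible, and $\hat g_1$ has compact sublevel sets in $Z$. Let $f^*$ be the maximum.

For admissible multipliers,
$$\sup_Z\Big\{f-\sum_j\mu_j\hat g_j+\eta\beta^\top\theta\Big\}=F_t^\sigma(\mu,\eta).\tag{10}$$
In classification this is (4). In regression the expression is affine in $\theta$ for fixed $\tau$, so we may take $|\theta_i|=\tau_i$ for all $i$. It then becomes the expression in (4). Equation (10) gives $\mathrm{JPPC}^\sigma(t)\ge f^*$.

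For the reverse inequality, let $\mathcal K$ be the set of $(p,q,\omega)\in\mathbb R^k\times\mathbb R\times\mathbb R$ such that some point of $Z$ satisfies $\hat g_j\le p_j$ for all $j$, $\beta^\top\theta=q$, and $f\ge\omega$. This set is convex. It is closed because $\hat g_1$ has compact sublevel sets.

Fix $\omega_0>f^*$. Then $(0,0,\omega_0)\notin\mathcal K$, and strict separation gives $\nu,\mu,\eta,C$ with
$$\nu\omega-\mu^\top p+\eta q\le C<\nu\omega_0\qquad\text{on }\mathcal K.$$
Since $(0,0,f^*)\in\mathcal K$, we have $\nu>0$, and we rescale to $\nu=1$. Since each $p_j$ can be increased freely, $\mu\ge0$. For these multipliers, the supremum in (10) is below $\omega_0$.

The function $\hat g_1$ is bounded below on $Z$. A sufficiently small increase in $\mu_1$ therefore keeps the supremum below $\omega_0$, and it makes the multipliers admissible. Thus $\mathrm{JPPC}^\sigma(t)<\omega_0$ for every $\omega_0>f^*$. ∎

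### Proof of Lemma 7

For $h\ge0$, put $M_i(h)=\max\{\tau_i,h\}$ and
$$\mathcal P_h=\{z\in\theta+V:\ |z_i|\le M_i(h)\text{ for all }i\}.$$
This polytope contains $\theta$. We follow one of its vertices as $h$ grows.

*A continuous path of vertices.* Only finitely many lines have the form $\{z\in V:z_I=0\}$ with $I\subseteq[m]$, and every edge of every $\mathcal P_h$ is parallel to one of them. Choose a vector $c$ orthogonal to none of these lines. Then $c^\top z$ has a unique maximizer $z(h)$ on $\mathcal P_h$, and this maximizer is a vertex.

At most $\rho$ coordinates satisfy $|z_i(h)|<M_i(h)$. Otherwise some nonzero vector of $V$ would be supported on those coordinates, and $z(h)$ could move in both directions along it.

To prove continuity, let $h_l\to h$. The sequence $z(h_l)$ is bounded. Consider a subsequence converging to some $z\in\mathcal P_h$, and pass to a further subsequence on which the set of active bounds is constant. By linear programming optimality, $c$ lies in the sum of $V^\perp$ and the cone generated by the outer normals of those bounds. The same bounds are active at $z$ in $\mathcal P_h$. Hence $z$ is optimal, and $z=z(h)$.

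*Choice of $h$.* We have $\|z(0)\|\le\|\tau\|$. Also $\|z(h)\|\ge h$, because $\rho<m$. By continuity, some $h$ satisfies $\|z(h)\|=\|\tau\|$. Fix it, and write $z=z(h)$ and $M_i=M_i(h)$.

*The estimate.* Put
$$L_i=\min\{\tau_i,h\},\qquad W=\sum_i(M_i-h),\qquad E=\sum_i(M_i^2-z_i^2).$$
Both $W$ and $E$ are nonnegative. From $M_i^2+L_i^2=\tau_i^2+h^2$ and $\|z\|=\|\tau\|$, we get $\|L\|^2=mh^2-E$. From $M_i+L_i=\tau_i+h$, we then get
$$\|\tau\|_1=W+\|L\|_1\le W+\sqrt{m(mh^2-E)}.\tag{11}$$

At most $\rho$ of the numbers $M_i-|z_i|$ are nonzero, and each is at most $\sqrt{M_i^2-z_i^2}$. Their sum is therefore at most $\sqrt{\rho E}$, and
$$\|z\|_1\ge W+mh-\sqrt{\rho E}.$$
Cauchy–Schwarz in $\mathbb R^2$ gives
$$\sqrt{\rho E}+\sqrt{(m-\rho)(mh^2-E)}\le\sqrt m\,\sqrt{mh^2}=mh.$$
Combining the last two inequalities with (11) yields
$$\|z\|_1\ge W+\sqrt{(m-\rho)(mh^2-E)}\ge\sqrt{1-\rho/m}\ \|\tau\|_1.\qquad∎$$

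### Proof of Proposition 8

Put $T=2nkB/(\zeta\epsilon)$, and note that $B\ge\kappa_1=1$. Let $\theta^0$ witness the margin. The first constraint gives $\|\theta^0\|\le2B$. Substituting $\theta^0$ into (4) gives
$$F_t^\sigma(\mu,\eta)\ge\zeta\|\mu\|_1.$$

By changing one coordinate of $\theta^0$ by one unit, we can reach a point of $\mathbb I^n$ with $\beta^\top\theta$ equal to either sign. In classification this uses the presence of both labels. At such a point $\|\theta\|\le3B$ and $|g_j|\le13B^3$, so
$$F_t^\sigma(\mu,\eta)\ge|\eta|-13B^3\|\mu\|_1.$$

The value at $\mu=(1,0,\dots,0)$, $\eta=0$ is at most $T^{O(1)}$. All multipliers that do at least as well therefore lie in an explicit box of side $T^{O(1)}$. Since $-g_1\le2B^2$ everywhere, raising $\mu_1$ by $\epsilon/(4B^2)$ increases $F_t^\sigma$ by at most $\epsilon/2$.

It thus suffices to minimize to accuracy $\epsilon/2$ over a box on which $\mu_1\ge\epsilon/(4B^2)$ and whose sides lie between 1 and $T^{O(1)}$. On this box, $0\le F_t^\sigma\le T^{O(1)}$.

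For a convex function bounded by $M$ in absolute value on a $p$-dimensional convex body with ratio $Q$ of outer to inner radius, the ellipsoid method reaches accuracy $\epsilon$ with $O(p^2\log(MQ/\epsilon))$ value and subgradient evaluations [23]. It can be implemented with polynomially many bits [24]. Here $p=k+1$. The costs of an evaluation follow from (3) and (6). ∎

### Proof of Proposition 9

Write $S=S_t$, $m=v_t$ and $\rho=\rho_t$. If $m\ge\rho/\epsilon$, apply Theorem 2(c). Assume now that $m<\rho/\epsilon$.

For $x\in\mathbb R^S$, define the seminorm $\mathcal N(x)=\max_{\theta\in R}|x^\top\theta_S|$. Then $\mathcal N(\mathbf 1_A)=\mathrm{UB}(A)$. Since $\|\theta_S\|_1\le2u_t(\theta)$, we have $\mathcal N(x)\le2\,\mathrm{OPT}(t)\|x\|$.

Let $V$ be as in the proof of Theorem 2, and let the $\rho$ rows of $Q$ be an orthonormal basis of $V^\perp$. An orthogonal map of $\mathbb R^S$ that fixes $V^\perp$ pointwise, extended by the identity outside $S$, preserves $R$. It therefore preserves $\mathcal N$.

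Put $\xi=\epsilon^2/(12\sqrt m)$. Suppose that $|A|=|A'|$ and $\|Q(\mathbf 1_A-\mathbf 1_{A'})\|\le\xi$. The squared lengths of the $V$-components of $\mathbf 1_A$ and $\mathbf 1_{A'}$ differ by at most $2\xi\sqrt m$. After an orthogonal map as above is applied to one vector to align these components, the squared distance between the vectors is at most $\xi^2+2\xi\sqrt m\le\epsilon^2/4$. Hence
$$|\mathrm{UB}(A)-\mathrm{UB}(A')|\le\epsilon\,\mathrm{OPT}(t).\tag{12}$$

Round the entries of $Q$ to the nearest multiples of $\xi/(m\sqrt\rho)$, obtaining $\hat Q$. Call $(|A|,\hat Q\mathbf 1_A)$ the signature of $A$. Two sets with the same signature satisfy the hypotheses of (12). Since $m<\rho/\epsilon$, there are at most $(\rho/\epsilon)^{O(\rho)}$ signatures.

Signatures are additive over disjoint sets. Processing the records one at a time, and keeping one set for each signature reached, therefore produces a representative of every signature. By (12), the largest score of a representative lies between $(1-\epsilon)\mathrm{OPT}(t)$ and $\mathrm{OPT}(t)$. Dividing it by $1-\epsilon$ gives $C$. ∎

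### Proof of Proposition 10

Put $N=3d$ and $n=N+3$, and use the items $0,1,\dots,d$. Let
$$G_1=\{0\},\qquad G_2=\emptyset,\qquad G_3=[d],\qquad G_{3+i}=[d]\setminus\{i\}\quad(i\in[N]),$$
and take the centered response
$$y=\Big(1,\,-1,\,\frac12,\,-\frac1{2N},\dots,-\frac1{2N}\Big).$$

The pattern $\{0\}$ has inner product 1 with $y$ and has no descendants. A nonempty $J\subseteq[d]$ has support $\{3\}\cup\{3+i:i\in[N]\setminus J\}$ and inner product $|J|/(2N)\le1/6$. Hence $\lambda_{\max}=1$, and the reference solution is $(\tilde w,\tilde b,\tilde\theta)=(0,0,y)$. For $\lambda<1$, the gap radius is $r=(1/\lambda-1)\|y\|$. Choose $\lambda$ so that $r=4/(3\sqrt N)$.

*SPP.* For either ball, the third coordinate of the center is at least $1/2$ and the radius is at least $r/2$. Every $J$ has $v_J>2N/3$, so
$$\mathrm{SPPC}(J)\ge\frac12+\frac23\sqrt{\frac23}>1.$$
All $2^d-1$ of these nodes survive, and their supports are distinct.

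*JPP.* Let $\theta\in\Theta$ lie in the gap ball. Put $S=\{3,\dots,n\}$ and $z=(\theta_4,\dots,\theta_n)$. From $\mathbf 1^\top\theta=0$ and $\|\theta-y\|\le r$, we obtain
$$\Big|\sum_{i\in S}\theta_i\Big|=|\theta_1+\theta_2|\le2r,\qquad|\theta_3|\le\frac12+r,\qquad-\mathbf 1^\top z=\theta_1+\theta_2+\theta_3\le\frac12+2r.$$
Expanding $\|z+\mathbf 1/(2N)\|^2\le r^2$ gives
$$\|z\|_1^2\le N\|z\|^2\le Nr^2-\mathbf 1^\top z-\frac14\le\frac{73}{36}+2r.$$

For $j\in[d]$, the node $t=\{j\}$ has $S_t\subseteq S$, $v_t=N$ and $\rho_t\le2$. Thus $u_t(\theta)\le\frac12\big(\|\theta_S\|_1+|\sum_{i\in S}\theta_i|\big)$, and Theorem 2(c) gives
$$\mathrm{JPPC}(t)\le\frac{\frac12+3r+\sqrt{73/36+2r}}{2\sqrt{1-2/N}}.$$
As $d\to\infty$, the right side tends to $(3+\sqrt{73})/12<0.97$. For all sufficiently large $d$, each of the nodes $\{1\},\dots,\{d\}$ is therefore pruned. ∎
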